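# Event-Triggered Traffic Can Beat Every Offset Plan: Unbounded Peak AoI Gaps in Worst-Case Uplink IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate analysis and simulation of uplink Internet of Things (IoT) networks indicate that event-triggered (ET) Bernoulli traffic has a lower peak age of information (PAoI) than time-triggered (TT) periodic traffic with random offsets. This paper asks whether planning the offsets removes the gap, and shows that on some networks it does not. We study the exact system of interacting first-come first-served queues with unlimited buffers, persistent retransmissions and Rayleigh fading. The layouts are finite and specially constructed, and the decoding threshold and path-loss exponent are chosen with the layout. On a row of $n+1$ cells, the optimal PAoI is $\Theta(n/\log n)$ under ET traffic and $\Theta(n/\sqrt{\log n})$ under TT traffic with the best duty cycle and offsets. On a second planar family, the TT optimum is at least a constant times the ET optimum raised to the power $10/9$. Both gaps come from an instability that affects every generation rule with a sufficiently small maximum time between packets, including jittered clocks and keep-alive timers.

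**Index Terms.** Age of information, Internet of Things, interacting queues, periodic traffic, stability.

## I. Introduction

A sensor can report on a clock, or it can report when something happens. A clock guarantees that the sensor is never silent for long, and it lets the operator keep neighboring transmissions apart. One would therefore expect well-planned periodic traffic to be about as good as random traffic on any network. This paper shows that the expectation is false, and that the guarantee against long silences is the cause.

### A. Background

For an isolated queue with exponential service, periodic arrivals minimize the mean delay [2]. Under the first-come first-served (FCFS) discipline they also minimize the peak and average age [3, Theorem 2].

Emara, ElSawy and Bauch [1] found the opposite ordering of the PAoI in a Poisson uplink network. They compare Bernoulli traffic with periodic traffic whose offsets are independent and uniform, using a decoupling approximation checked by simulation. Their explanation is that a periodic device meets the same interferers in every cycle. Related approximate frameworks treat periodic traffic with deadlines [4] and Bernoulli traffic in bipolar networks [5].

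This explanation suggests two remedies. The operator can choose the offsets, or the devices can jitter their clocks, as is done against synchronization in routing protocols [6]. We ask whether such remedies always bring TT traffic within a constant factor of ET traffic.

It is known that stability can depend on more than the mean rates. This happens for slotted ALOHA with more than two users [7], [8] and for multiclass queueing networks [9]. To our knowledge, no earlier result separates Bernoulli traffic from *all* periodic designs by an unbounded factor.

Three ingredients of our constructions have precedents. Congestion that propagates along a one-way chain of interfering links is studied in [10]. Exponentially spaced links are a standard device in SINR scheduling [11]. Reliable gates were built from unreliable ones in [12].

### B. Contributions

We keep the link and queue model of [1], replace the Poisson deployment by finite layouts, and make no decoupling approximation. Let $\Delta_E$ and $\Delta_T$ be the optimal spatially averaged PAoI under ET and TT traffic. The latter is optimized over the common duty cycle and all offsets.

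- We construct collinear networks of $n+1$ cells, for arbitrarily large $n$, with $\Delta_E=\Theta(n/\log n)$ and $\Delta_T=\Theta(n/\sqrt{\log n})$ (Theorem 3). One version has full path-loss inversion, no noise, and a path-loss exponent of order $\log n$. Another has any fixed exponent, any fixed compensation factor in $(1/2,1)$, and a suitable noise level.
- We construct noise-free planar networks with full path-loss inversion and large path-loss exponents on which $\Delta_E\to\infty$ and $\Delta_T\ge c\,\Delta_E^{10/9}$ (Theorem 4).
- On both families, we prove instability for every generation rule whose gaps between packets stay below an explicit threshold, even if the rule is centralized and adaptive (Theorem 1).

These are asymptotic worst-case results. The decoding threshold grows with the network, and nothing is claimed about a typical Poisson deployment.

### C. Notation and Organization

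Probability, expectation and indicators are written $\mathbb P\{\cdot\}$, $\mathbb E\{\cdot\}$ and $\mathbf 1_{\{\cdot\}}$, and $x^+=\max(x,0)$. Logarithms are natural. The networks are indexed by an integer $h$, which is assumed throughout to be sufficiently large.

Section II gives the model. Section III constructs the networks, and Section IV analyzes their queues. Section V compares the two traffic types, and Section VI concludes.

## II. System Model

### A. Spatial & Physical Layer Parameters

There is a finite set $\mathcal D$ of devices. Device $i$ is located at $z_i\in\mathbb R^2$ and has its own base station (BS) at $b_i$. This is the BS nearest to $z_i$, at distance $r_i>0$. The path-loss exponent is $\eta>2$, and device $i$ transmits with power $\rho r_i^{\eta\epsilon}$, where $\epsilon$ is the compensation factor. Fading is Rayleigh and independent across device–BS pairs and slots. The noise power is $N_0\ge0$; the model of [1] has $N_0=0$.

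A transmission succeeds if its SINR exceeds $\theta$. Given the set $A$ of transmitting devices, the transmissions therefore succeed independently with probabilities

$$
p_i(A)=e^{-\theta N_0r_i^{\eta(1-\epsilon)}/\rho}\prod_{j\in A\setminus\{i\}}\frac1{1+g_{ij}},
\qquad
g_{ij}=\frac{\theta\, r_j^{\eta\epsilon}\,r_i^{\eta(1-\epsilon)}}{\|z_j-b_i\|^{\eta}} .
\tag{1}
$$

### B. Temporal & MAC Layer Parameters

Buffers are unlimited and are empty before slot 1. In each slot, every device first generates at most one packet. A device with a nonempty buffer is then *active* and transmits its oldest packet, which leaves if the transmission succeeds. The other devices are *idle*. Let $Q_i(t)$ be the backlog of device $i$ at the end of slot $t$.

Under **ET traffic**, each device generates a packet with probability $\alpha$ in each slot, independently. Under **TT traffic**, device $i$ generates a packet in the slots $t\equiv\beta_i\pmod T$.

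More generally, traffic has **gap bound $T$** if every device generates at least one packet in every $T$ consecutive slots. Its generation times may depend on the entire past of the network. TT traffic with duty cycle $T$ has gap bound $T$.

### C. Age of Information

As in [1, Eq. (2)], the PAoI is the mean inter-arrival time $\tau$ plus the mean time that a packet spends in the buffer. Here $\tau=1/\alpha$ or $\tau=T$. We express the second term through Little's law and define

$$
\Delta_i=\tau+1+\tau\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb E\{Q_i(s)\}.
\tag{2}
$$

Thus $\Delta_i>\tau$, and $\Delta_i=\infty$ if $Q_i(t)\to\infty$ with positive probability. The quantities to be compared are

$$
\Delta_E=\inf_{\alpha}\frac1{|\mathcal D|}\sum_{i}\Delta_i,
\qquad
\Delta_T=\inf_{T,\,(\beta_i)}\frac1{|\mathcal D|}\sum_{i}\Delta_i .
$$

## III. Macroscopic Network Construction

### A. Interference Patterns

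Both networks contain a *blocker*, called device $0$, and *line devices* $1,\dots,n$, where $n=hm$ and $m$ is specified below. Put $x_k=km$ for $0\le k\le h$, and

$$M=2^h,\qquad \delta=16^{-h},\qquad q=h^{-5/2}.$$

The dominant interference is described by *hard* and *soft* arcs.

**The row network** has $m=2^h$ and hard arcs $j-1\to j$ for $1\le j\le n$.

**The tree network** has $m=\lceil h^{9/2}\rceil$. It has the same arcs, except that for each $k=1,\dots,h$ the arc $x_{k-1}\to x_{k-1}+1$ is replaced by the following *filter*.

1. A hard arc leads from $x_{k-1}$ to the root of a complete binary tree of depth $h$, whose edges are hard arcs directed away from the root. Its internal nodes are called *splitters* and its $M$ leaves are called *sensors*.
2. The sensors are also the leaves of a second complete binary tree. Each internal node of this tree is a *column* of $2h$ devices, called *gates*, joined from bottom to top by hard arcs. Every gate in a column receives a soft arc from each of the column's two children. A child that is itself a column is represented by its top gate.
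3. A hard arc leads from the top gate of the root column to $x_{k-1}+1$.

Each device has at most one hard predecessor. In both networks $|\mathcal D|=2^{h+o(h)}$.

A layout *realizes* the network if the following conditions hold for all $A$ and all $i\neq0$.

- **(N1)** If $A$ contains $0$ or the hard predecessor of $i$, then $p_i(A)\le\delta$.
- **(N2)** If $A$ contains neither, then $p_i(A)\ge1/2$ when $i$ is not a gate, and $p_i(A)\ge q/2$ when $i$ is a gate with at most one soft predecessor in $A$.
- **(N3)** If $i$ is a gate with both soft predecessors in $A$, then $p_i(A)\le q^2$.
- **(N4)** Always $p_0(A)\ge1/(2m)$, and $p_0(A)\le1/m$ if $n\in A$.

### B. Spatial Realizations

**Lemma 1.** *The row network has a collinear realization in each of the following cases:*

*(a) $\epsilon=1$, $N_0=0$, $\eta=4h$ and $\theta=3^\eta$;*

*(b) any fixed $\eta>2$ and $\epsilon\in(1/2,1)$, with suitable $\theta$ and $N_0>0$ depending on $h$.*

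*Proof.* See Appendix A. ∎

In case (a), the BSs of the line devices are equally spaced, and each line device stands near the edge of the next cell. The blocker is a distant, high-power device in the last cell.

**Lemma 2.** *The tree network has a planar realization with $\epsilon=1$, $N_0=0$, $\theta=2\cdot16^h$ and any $\eta$ that is large enough in terms of $h$.*

*Proof.* See Appendix B. ∎

The results below hold for every realization.

## IV. Microscopic Queueing Analysis

We first describe the mechanism informally. The blocker fails for $y$ consecutive slots with probability $e^{-\Theta(y/m)}$. Under gap bound $T$, such an outage of length $2T$ fills every buffer. The line then drains one device at a time while new packets accumulate, which takes $Te^{\Theta(n/T)}$ slots. The two exponents balance when $T$ is of order $m\sqrt h$.

Under ET traffic with $\alpha$ of order $1/m$, one of any $M$ devices is likely to stay silent for a time of order $m\log M$. A silent device cuts the line. Only outages of length of order $mh$ are therefore harmful, and these are rare enough.

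### A. TT Traffic

In this subsection, an active device $i$ succeeds in slot $t$ exactly when $U_i(t)\le p_i(A)$, where the $U_i(t)$ are independent and uniform on $[0,1]$. Set

$$
T=T_h=\lfloor m\sqrt h/4\rfloor,\qquad L=\lceil e^{2\sqrt h}\rceil,\qquad H=2TL .
$$

An *epoch* is an interval of $H$ slots.

**Lemma 3.** *In either network, consider two consecutive epochs. There is an event $G$, determined by the $U_i(t)$ in these epochs, such that $\mathbb P\{G\}\ge1-1/(2T)$ and the following holds on $G$ for all traffic with gap bound $T$. If device $n$ is active throughout the first epoch, it delivers no packet in the second.*

*Proof.* Call slots $t_1<\dots<t_{2h}$ a *leak* of a column with gates $i_1,\dots,i_{2h}$, listed from the bottom, if consecutive slots differ by at most $T$ and $U_{i_l}(t_l)\le q^2$ for every $l$. Divide the first epoch into $L$ windows of $2T$ slots. Let $G$ be the event that

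1. $U_0(t)>1/m$ throughout at least one window;
2. $U_i(t)>\delta$ for all devices and all slots of both epochs;
3. no column has a leak within the two epochs.

Since $(1-1/m)^{2T}\ge e^{-4T/m}\ge e^{-\sqrt h}$, condition 1 fails with probability at most $\exp(-e^{\sqrt h})$. Condition 2 fails with probability at most $2H|\mathcal D|\delta$. Both bounds are $o(1/T)$, because $T$, $H$ and $|\mathcal D|$ are at most $2^{h+o(h)}$.

Condition 3 concerns only the tree network, where $Tq^2\le1/2$ and $H=2^{o(h)}$. There are fewer than $h2^h$ columns, so it fails with probability at most

$$h2^h\cdot2H\,(Tq^2)^{2h}\le 2hH\,2^{-h}=o(1/T).$$

This proves the probability bound. Now assume that $G$ holds and that $n$ is active throughout the first epoch. All statements below refer to slots within the two epochs.

*Filling the buffers.* Let $t_0$ be the last slot of a window given by condition 1. By (N4), the blocker has no success in that window. It generates a packet in the first $T$ slots, so it is active in the last $T$ slots. Every other device generates a packet in those last $T$ slots and, by (N1), cannot deliver it. Hence every buffer is nonempty at the end of slot $t_0$.

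*Passing through a filter.* Suppose that $x_{k-1}$ is active throughout $I=\{t_0+1,\dots,t_0+y\}$. By (N1) and induction along the first tree, all splitters and sensors of the $k$-th filter are active throughout $I$.

Consider a column whose two children are active throughout $I$. A success of its gate $i_l$ in a slot $t_l\in I$ requires $U_{i_l}(t_l)\le q^2$. If $l\ge2$, it also requires $i_{l-1}$ to be idle in slot $t_l$. In that case $i_{l-1}$ was last emptied by a success in an earlier slot $t_{l-1}\in I$, and the gap bound gives $t_l-t_{l-1}\le T$.

A success of the top gate in $I$ would thus produce a leak. So the top gate is active throughout $I$. By induction along the second tree, the same holds for the top gate of the root column.

*Growth along the line.* Suppose that device $j-1$ is active in the $y$ slots following $t_0$, where $1\le j\le n$. Then so is the hard predecessor of $j$. Device $j$ has no success in these slots and ends them with at least $1+\lfloor y/T\rfloor$ packets. Consequently, $j$ is active in the $y_j$ slots following $t_0$, where

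$$y_0=1,\qquad y_j=y_{j-1}+1+\lfloor y_{j-1}/T\rfloor .$$

We have $y_{T-1}\ge T$ and $y_j\ge(1+1/T)y_{j-1}$. Since $n/T\ge4\sqrt h$,

$$
y_{n-1}\ge T(1+1/T)^{n-T}\ge T\,2^{4\sqrt h-1}\ge 4TL=2H .
$$

Device $n$ has no success in the $y_{n-1}$ slots following $t_0$, and these include the second epoch. ∎

**Theorem 1.** *In either network, all traffic with gap bound at most $m\sqrt h/4$ is unstable. Almost surely,*

$$\liminf_{t\to\infty}\frac{Q_n(t)}t\ge\frac1{2T_h}.$$

*Proof.* Such traffic also has gap bound $T=T_h$. Starting at any slot, divide time into epochs $1,2,\dots$. Let $G_e$ be the event of Lemma 3 for epochs $e-1$ and $e$, and put

$$S_e=\sum_{l=2}^{e}\Big(\frac HT-H\,\mathbf 1_{\{G_l\text{ fails}\}}\Big).$$

The summands are identically distributed with mean at least $H/(2T)$, and those of equal parity are independent. Hence $S_e/e$ converges almost surely to a limit of at least $H/(2T)$. Choose an integer $B\ge0$ with $\mathbb P\{\inf_eS_e\ge-B\}\ge1/2$.

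Suppose that $\inf_eS_e\ge -B$ and that device $n$ starts epoch 1 with at least $B+3H$ packets. It generates at least $H/T$ packets per epoch and delivers at most $H$. By Lemma 3 and induction, it is always active and ends epoch $e$ with at least $B+2H+S_e$ packets. This gives the asserted growth.

It remains to create the initial backlog. All $g_{ij}$ are positive, so there is $\kappa>0$ with $p_i(A)\le1-\kappa$ whenever $A$ contains a device other than $i$. Suppose that all $U_i(t)$ exceed $1-\kappa$ during $T(B+3H+1)$ consecutive slots. Since $|\mathcal D|>T$, two devices generate packets in a common slot among the first $T$. From that slot to the end of the interval, no transmission succeeds. Device $n$ therefore collects at least $B+3H$ packets.

The event that such an interval starts at a given slot, and is followed by epochs with $\inf_eS_e\ge-B$, has positive probability. It depends only on the $U_i(t)$. By ergodicity, it occurs almost surely for some starting slot. ∎

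### B. ET Traffic

**1) Stages and routes.** Divide the devices other than $0$ into $K$ *stages*, with $K=h$ for now. Stage $k$ consists of the line devices $x_{k-1}+1,\dots,x_k$ and, in the tree network, the $k$-th filter. Each sensor has a *route*, which is an ordered list of devices ending in $x_k$.

- In the row network, every device of a stage counts as a sensor. Its route is the whole stage, in increasing order.
- In the tree network, the route lists the splitters leading to the sensor, the sensor, the gates of its ancestor columns from bottom to top, and the line devices of the stage.

The routes cover the stage. The part of a route after its sensor is the sensor's *tail*. We treat $\{0\}$ as stage $0$, with a single route and no sensor.

Put $\sigma_0=2m$, $\sigma_i=2/q$ for gates, and $\sigma_i=2$ otherwise. A slot with active set $A$ is *clear* for $i$ if $p_i(A)\ge1/\sigma_i$. By (N4), every slot is clear for $0$. By (N2), the following two properties hold.

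- **(P1)** If $0$ and $x_{k-1}$ are idle, the slot is clear for the first active device on any route of stage $k$.
- **(P2)** If $0$ and a sensor are idle, the slot is clear for the first active device on that sensor's tail.

**2) Workloads.** Give each packet of device $i$ an independent sequence of Bernoulli$(1/\sigma_i)$ trials. One trial is used whenever the packet is transmitted in a clear slot. The packet leaves if the trial succeeds. Otherwise it leaves with probability $(p_i(A)-1/\sigma_i)/(1-1/\sigma_i)$, using fresh randomness. Transmissions in slots that are not clear use only fresh randomness. This construction reproduces (1).

The packet's *mark* is the index of its first successful trial. Marks are independent and geometric. A mark $\Lambda$ with mean $\sigma$ satisfies

$$
\mathbb E\{e^{\lambda\Lambda}\}=\frac1{1-\sigma(1-e^{-\lambda})}\le1+2\lambda\sigma
\qquad\text{for }0\le\lambda\sigma\le\tfrac12 .
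\tag{3}
$$

The *workload* of a set of devices is the sum of the unused parts of the marks in their buffers. Apart from new marks, it never increases. It falls by at least one whenever the slot is clear for an active member of the set.

**3) Blocks.** Fix a slot $t$ and an integer $u\ge1$. Divide time into blocks of $8u$ slots, so that block $0$ ends with slot $t$. No packets are generated before slot 1.

Let $X_b$ be the largest total mark generated on one route in block $b$, and put $c_b=\max(1,\lceil X_b/u\rceil)$. A sensor is *silent* for block $b$ if it generates nothing in blocks $b-1$ and $b$. Block $b$ is *good* if $c_b=1$ and every stage $k\ge1$ has a silent sensor. Otherwise it is *bad*.

Define counters $Z_0,\dots,Z_K$, equal to zero for blocks that start at or before slot 1, by

$$
Z_k(b+1)=
\begin{cases}
(Z_k(b)-1)^+, & \text{if $b$ is good and } Z_l(b)=0\text{ for all }l<k,\\
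Z_k(b)+c_b, & \text{otherwise.}
\end{cases}
\tag{4}
$$

**Lemma 4.** *For every generation pattern, every block $b$ and every route of stage $k$:*

*(i) the route's workload at the start of block $b$ is at most $(Z_k(b)+1)u$;*

*(ii) if $Z_k(b)=0$, the whole route was idle in some slot of block $b-1$.*

*Proof.* We use induction on $b$. Both claims hold initially. In the second case of (4), claim (i) is preserved because $X_b\le c_bu$, and (ii) is vacuous.

Consider the first case. We show that at least $4u$ slots of the block are *free*, meaning that $0$ and $x_{k-1}$ are both idle. For $k=0$, all slots count as free.

If $k\ge1$, then $Z_0(b)=0$. The blocker starts with workload at most $u$ and receives at most $u$ more, so it is active in at most $2u$ slots. If $k\ge2$, take a silent sensor of stage $k-1$. By (ii) it was idle in some slot of block $b-1$, so it is idle throughout block $b$. By (P2), the workload of its tail falls whenever $0$ is idle and $x_{k-1}$ is active. There are at most $2u$ such slots. This leaves at least $4u$ free slots.

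Now take a route of stage $k$. If it is entirely idle in some slot of block $b$, its final workload is at most $u$, and both claims follow. Otherwise its workload falls in every free slot, by (P1) or, for $k=0$, by (N4). It then ends at most at

$$(Z_k(b)+1)u+u-4u=(Z_k(b)-2)u .$$

This forces $Z_k(b)\ge2$, so (i) holds and (ii) is vacuous. ∎

Call block $b$ *calm* if it is good and all $Z_k(b)$ are zero. Let $R$ be the smallest $r\ge0$ for which block $-r$ is calm. It is finite, because blocks before slot 1 are calm. By Lemma 4(ii), every device is idle in some slot of a calm block. Hence

$$
Q_i(t)\le\text{the number of packets generated by $i$ in blocks }-R,\dots,0 .
\tag{5}
$$

**Lemma 5.** *Suppose that the generation times in different blocks are independent. Suppose also that, for every $b$, the probability that some stage $k\ge1$ has no silent sensor is at most $\pi$, and that*

$$\mathbb P\{X_b>ju\}\le Ne^{-\gamma j}\quad\text{for all integers }j\ge1,$$

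*where $\gamma\ge3$. Put $\nu=e^2\pi+2Ne^{4-\gamma}$. If $8^K\nu\le1/8$, then*

$$\mathbb E\{(R+1)\mathbf 1_{\{R\ge1\}}\}\le256\cdot8^K\nu .$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *In either network, ET traffic with $\alpha=2^{-12}/m$ gives $\mathbb E\{Q_i(t)\}\le1$ for all $i$ and $t$. Moreover,*

$$m\le\Delta_E\le2^{13}m+1 .$$

*Proof.* On every route, $\sum_i\sigma_i\le8m$. Indeed, the sum is $2m$ for stage $0$ and for the stages of the row, and it is $2(h+1)+4h^2/q+2m$ for the other stages of the tree network. Set

$$\lambda=\frac1{16m}=256\alpha,\qquad u=\Big\lfloor\frac{\log M}{32\alpha}\Big\rfloor .$$

By (3), the total mark generated on one route in one slot has exponential moment at $\lambda$ at most

$$
\prod_i(1+2\alpha\lambda\sigma_i)\le e^{\alpha}.
\tag{6}
$$

*Block $0$ is not calm.* We have $e^{8u\alpha}\le M^{1/4}$ and $\lambda u\ge8\log M-1$. Chernoff's bound and a union bound over the routes give

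$$\mathbb P\{X_b>ju\}\le(hM+1)M^{-7j}.$$

Each of the $M$ sensors of a stage is silent independently, with probability at least $(1-\alpha)^{16u}\ge M^{-3/4}$. We may therefore take $\pi=h\exp(-M^{1/4})$, which gives $\nu=O(hM^{-6})$. Since $8^K=M^3$ and $u=O(hM)$, Lemma 5 and (5) yield

$$
\mathbb E\{Q_i(t)\mathbf 1_{\{R\ge1\}}\}\le8u\cdot256M^3\nu=O(h^2M^{-2}).
\tag{7}
$$

*Block $0$ is calm.* Let $i$ belong to stage $k$. Let $J$ consist of device $0$ and a fixed route containing $i$. If $k\ge2$, add to $J$ the tail of the first sensor of stage $k-1$ that is silent for block $0$. Here sensors are taken in increasing order in the row, and in any fixed order in the tree network. If there is no such sensor, block $0$ is not calm.

The identity of the first silent sensor depends only on that sensor and the earlier ones, none of which lies in $J$. Conditioning on it therefore leaves the law of the arrivals and marks in $J$ unchanged.

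In a calm block, this sensor is idle throughout. By (P1) and (P2), the workload of $J$ falls in every slot in which $J$ has an active device. By Lemma 4(i), its initial workload plus the new marks is at most $6u$. Hence $J$ is entirely idle in some slot of the block.

For $y\ge0$, let $W_y$ be the total mark generated in $J$ in the last $y$ slots up to $t$. Let $C_y$ be the number of packets generated by $i$ in those slots. If $t-y$ is the last slot in which $J$ is entirely idle, then $W_y\ge y$ and $C_y\ge Q_i(t)$.

The process $\exp(\lambda(W_y-y)+C_y)$ is a nonnegative supermartingale in $y$, starting at 1. To see this, note that in one step the devices other than $i$ contribute a mean factor of at most $e^{3\alpha}$, by (6). Device $i$ contributes at most $1-\alpha+2e\alpha\le e^{5\alpha}$, and $8\alpha<\lambda$. The maximal inequality now gives

$$\mathbb P\{R=0,\ Q_i(t)\ge r\}\le e^{-r},\qquad r\ge1 .$$

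Summing over $r$ and adding (7), we obtain $\mathbb E\{Q_i(t)\}\le1/(e-1)+o(1)\le1$. By (2), every device has $\Delta_i\le2/\alpha+1=2^{13}m+1$.

*Lower bound.* If $\alpha\le1/m$, then every $\Delta_i$ exceeds $m$. If $\alpha>1/m$, then $p_i(\mathcal D)\le1/m<\alpha$ for all $i$, by (N1) and (N4). While all devices are active, their backlogs are independent random walks with positive drift. With positive probability, all of them stay positive from slot 1 onward and diverge. The PAoI is then infinite. ∎

## V. Time- Versus Event-Triggered Traffic

**Theorem 3.** *For the row network, where $n=h2^h$,*

$$
\Delta_E=\Theta\Big(\frac n{\log n}\Big),
\qquad
\Delta_T=\Theta\Big(\frac n{\sqrt{\log n}}\Big).
$$

*The TT order is attained by alternating two offsets along the row.*

*Proof.* Here $h=\Theta(\log n)$ and $m=n/h$, so Theorem 2 gives the first claim. By Theorem 1, a finite PAoI under TT traffic requires $T>m\sqrt h/4$. Hence $\Delta_T\ge m\sqrt h/4$.

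For the matching upper bound, put $u=32m\lceil\sqrt h\rceil$ and $T=32u$. Give offset $0$ to the even devices and offset $T/2$ to the odd ones.

Divide the line into $K=\lceil16n/u\rceil\le\sqrt h/2+1$ stages of consecutive devices, with sizes as equal as possible. Let $x_k$ now denote the last device of stage $k$. Properties (P1) and (P2), and hence Lemmas 4 and 5, remain valid. Each stage has between $2$ and $u/16$ devices, so $\sum_i\sigma_i\le u/8$ on every route, including $\{0\}$.

Two consecutive blocks span $T/2$ slots. In them, either all even or all odd devices are silent, so we may take $\pi=0$. Each device generates at most one packet per block. By (3) with $\lambda=1/(4m)$,

$$
\mathbb P\{X_b>ju\}\le(K+1)\,e^{\lambda u/4-j\lambda u}\le(K+1)\,e^{-6j\sqrt h}.
$$

Thus $8^K\nu\to0$. Lemma 5 and (5) give $\mathbb E\{Q_i(t)\}\le\mathbb E\{R+1\}\le2$. Every device therefore has $\Delta_i\le3T+1=O(m\sqrt h)$. ∎

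In the row, a route of length $m$ offers only $m$ devices whose silence can cut the line. A filter offers exponentially many along routes of polynomial length. This makes the gap polynomial in $\Delta_E$.

**Theorem 4.** *For the tree network, $\Delta_E=\Theta(h^{9/2})$ and $\Delta_T\ge h^5/4$. In particular, there is an absolute constant $c>0$ such that*

$$\Delta_T\ge c\,\Delta_E^{10/9}.$$

*Proof.* Theorem 2 gives $\Delta_E=\Theta(m)$, and Theorem 1 gives $\Delta_T\ge m\sqrt h/4$. Substitute $m=\lceil h^{9/2}\rceil$. ∎

**Remark 1 (jitter and individual periods).** Suppose each device picks a fresh random slot in every frame of $F$ slots. The offsets then have no persistent correlation, but the traffic has gap bound $2F$. It is therefore unstable for $F\le m\sqrt h/8$. So the gap on these networks has a different cause from the correlation identified in [1].

If devices may have different duty cycles, Theorem 1 forces at least one of them above $m\sqrt h/4$. In that case the lower bounds apply to the worst device's PAoI, and we make no claim about the spatial average.

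**Remark 2 (keep-alive timers).** Take the stable ET traffic of Theorem 2 and halve its event probability. Add a timer that generates a packet whenever $T_h$ slots have elapsed since the previous one. The mean time between packets is

$$\frac2\alpha\Big(1-(1-\alpha/2)^{T_h}\Big)=\frac{2-o(1)}\alpha .$$

The load is about half of a stable load, yet the network is unstable by Theorem 1.

## VI. Conclusion

With unlimited FCFS buffers and persistent retransmissions, optimally planned TT traffic is not always within a constant factor of ET traffic in PAoI. On the constructed rows the ratio is $\Theta(\sqrt{\log n})$, and on the constructed tree networks it is at least of order $\Delta_E^{1/9}$. A bound on the time between packets lets one outage fill every buffer, whereas the occasional long silences of Bernoulli sources stop the resulting backlog from spreading.

The constants are far from optimized, and the results give no estimate at practical network sizes. We have not proved an upper bound on the ratio for general networks, and we do not claim that the exponent $10/9$ is optimal. It also remains open whether the ratio can be unbounded when the path-loss exponent is fixed and there is no noise.

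## Appendix A: Proof of Lemma 1

**(a)** On the real line, set $b_j=j$ and $z_j=j+2/5$ for $1\le j\le n$, and

$$b_0=z_n+\tfrac65\,2^{-1/4},\qquad z_0=b_0+2(n+1).$$

Every device is nearest to its own BS. For $j\ge1$, (1) gives $g_{ij}=\big(6/(5|z_j-b_i|)\big)^\eta$. Thus $g_{j+1,j}=2^\eta=16^h$ for $1\le j<n$, and $g_{0n}=2^{\eta/4}=m$.

At any BS, the remaining gains from line devices sum to at most $\sum_{l\ge7}(6/l)^\eta=o(1)$. Finally, $|z_0-b_i|\le3(n+1)$, so $g_{i0}\ge2^\eta=16^h$. These estimates give (N1), (N2) and (N4), and (N3) is vacuous.

**(b)** Choose $\zeta$ with $1-\epsilon<\zeta<\min\{\epsilon,2(1-\epsilon)\}$, and put $d=n/(2\epsilon-1)$. For $\Gamma>1$ and $s>0$, set

$$
b_j=\Gamma^{-j},\quad r_j=s\Gamma^{-j}\quad(1\le j\le n),\qquad
b_0=\Gamma^{d},\quad r_0=s\Gamma^{2d}.
$$

Let $z_j=b_j+r_j$ for all $j$, and let $\theta=(\Gamma^\zeta/s)^\eta$. As $s\to0$, each $g_{ij}$ converges. As $\Gamma\to\infty$, its limit is asymptotic to $\Gamma^{\eta e_{ij}}$, where

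$$
e_{ij}=
\begin{cases}
\zeta-(1-\epsilon)(i-j), & i>j\ge1,\\
\zeta-\epsilon(j-i), & j>i\ge1,\\
\zeta+n-(1-\epsilon)i, & j=0,\\
\zeta-n-\epsilon j, & i=0.
\end{cases}
$$

The exponent is positive if $j=0$ or $i=j+1$, and negative otherwise.

Choose $N_0$ so that the noise factor in (1) equals $1/m$ for device $0$. For $i\ge1$ this factor is then $m^{-(r_i/r_0)^{\eta(1-\epsilon)}}$, which does not depend on $s$ and tends to 1 as $\Gamma\to\infty$. Taking $\Gamma$ large and then $s$ small gives (N1), (N2), (N4) and nearest-BS association. ∎

## Appendix B: Proof of Lemma 2

Fix $h$. Here $g_{ij}=\theta(r_j/\|z_j-b_i\|)^\eta$. We give positions depending on $\eta$ such that, as $\eta\to\infty$,

- $g_{ij}\to16^h$ for each hard arc $j\to i$ with $j\ne0$;
- $g_{ij}\to1/q$ for each soft arc $j\to i$;
- $g_{0n}\to m$, and $g_{i0}\to\theta$ for all $i\ne0$;
- all other gains tend to $0$.

These limits satisfy (N1)–(N4) with strict inequalities, which suffices. For $j\neq0$, call the BSs at which its limiting gain should be positive the *targets* of $j$.

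*Base stations.* In either tree of a filter, level $\ell$ consists of the nodes at distance $\ell$ from the leaves. Give these nodes, in their natural order, the odd multiples of $2^\ell$ in $(0,2^{h+1})$ as abscissas. Place

- the sensors' BSs at height $1$;
- the BSs of level-$\ell$ splitters at height $3-2^{\ell+1}$;
- the BS of the top gate of a level-$\ell$ column at height $2^\ell$, with the other gates' BSs directly below it at spacing $\eta^{-2/3}$.

Both roots lie on the vertical line with abscissa $2^h$. From the root column's top gate, continue up this line in steps of $2^h$ with the BSs of the next $m$ line devices. One step higher, place the root splitter of the next filter, translating that filter accordingly. After the last line device, place $b_0$ there instead.

*Circles.* Attach to each device $j\ne0$ a circle through $b_j$, as follows.

1. For a splitter with BS at $(x,3-4a)$, where $a=2^{\ell-1}$, take center $(x,3-11a/4)$ and radius $5a/4$. The circle passes through both targets $(x\pm a,3-2a)$. Its disc lies between heights $3-4a$ and $3-3a/2$, so it contains no further BS.
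2. For a sensor or a non-root top gate with BS at $(x,a)$, where $a=2^\ell$, take center $(x,2a)$ and radius $a$. The circle passes through the BS of the parent column's top gate and has a vertical tangent there. Its disc lies between heights $a$ and $3a$ and contains no further BS.
3. For every other device, take the circle whose diameter joins $b_j$ to the next BS directly above it, which is its target.

Consider a BS that is not $b_j$, not a target of $j$ and, if $j$ is a top gate, not in the column of $j$. Its distance from the center, divided by the radius, stays above a constant greater than 1 as $\eta\to\infty$.

*Devices.* If the circle of $j$ has center $o$, put $z_j=o+(\mu_j/\eta)(b_j-o)$ with a constant $\mu_j>0$. The gains at the BSs just considered tend to $0$. For a target on the circle, at angle $\varphi$ from $b_j$ as seen from $o$, a first-order expansion gives

$$g_{ij}\to\theta\,e^{-\mu_j(1-\cos\varphi)} .$$

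A choice of $\mu_j$ produces any desired limit in $(0,\theta)$. The two targets of a splitter have the same value of $\cos\varphi$.

In case 2, the distances from $z_j$ to the gates of the parent column agree up to a factor $1+O(\eta^{-4/3})$, because the column is tangent to the circle. All these gains therefore have the same limit. If $j$ is a top gate, the lower gates of its own column are at distance at least $r_j+\eta^{-2/3}$ from $z_j$. Since $r_j$ is bounded, their gains tend to $0$.

All these limits are below $\theta$, so for large $\eta$ every device $j\neq0$ is nearest to its own BS. Finally, put $z_0$ at distance $\eta^2$ directly above $b_0$, which is the highest BS. Then $b_0$ is its nearest BS, and $\|z_0-b_i\|=\eta^2+O(1)$ gives $g_{i0}\to\theta$. ∎

## Appendix C: Proof of Lemma 5

Put $\xi_b=c_b\mathbf 1_{\{b\text{ is bad}\}}$, $\omega=2^{-K-1}$ and $V(b)=\sum_{k=0}^K2^{K-k}Z_k(b)$.

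Suppose that block $b$ is good but not calm, and let $k$ be the first index with $Z_k(b)>0$. By (4), the earlier counters stay at zero, $Z_k$ falls by one, and each later counter rises by one. Hence $V$ changes by $-2^{K-k}+(2^{K-k}-1)=-1$. In a bad block, $V$ rises by $(2^{K+1}-1)c_b$. So in every block that is not calm,

$$V(b+1)\le V(b)-1+\xi_b/\omega .$$

Since $V$ is nonnegative and vanishes after a calm block, the event $R=r\ge1$ implies

$$\Xi_r:=\sum_{b=-r+1}^{0}\xi_b\ge\omega r .$$

The hypotheses give

$$
\mathbb E\{e^{2\xi_b}\}\le1+e^2\pi+\sum_{j\ge1}e^{2(j+1)}Ne^{-\gamma j}\le1+\nu .
$$

The variable $\xi_b$ depends only on the arrivals and marks in blocks $b-1$ and $b$. The variables with indices of equal parity are therefore independent, and the Cauchy–Schwarz inequality gives $\mathbb E\{e^{\Xi_r}\}\le e^{\nu r}$.

Apply Markov's inequality to $e^{\Xi_r}-1$. Using $xe^{x/2}\le e^x-1\le xe^x$ for $x\ge0$, and $\nu\le\omega/4$, we get

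$$
\mathbb P\{R=r\}\le\frac{e^{\nu r}-1}{e^{\omega r}-1}\le\frac\nu\omega\,e^{-\omega r/4}.
$$

Finally, $\sum_{r\ge1}re^{-xr}\le x^{-2}$ for $x>0$, so

$$
\mathbb E\{(R+1)\mathbf 1_{\{R\ge1\}}\}\le\frac{2\nu}\omega\cdot\frac{16}{\omega^2}=256\cdot8^K\nu .
$$

∎
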